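# TV-Hilbert Denoising of Piecewise Constant Images with $C^2$ Edges: The Best Sobolev Fidelity Is $H^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study total-variation denoising with an $H^{-a}$ fidelity term, $a\ge0$. This family contains the Rudin-Osher-Fatemi model ($a=0$) and the Osher-Sole-Vese model ($a=1$). We work on the continuous torus with Gaussian white noise of level $\varepsilon$, and consider piecewise constant images whose edges are separated closed $C^2$ curves of bounded curvature. For $a=1/4$ and an explicit weight depending only on $\varepsilon$, we prove that the mean square $L^2$ error is $O(\varepsilon^{4/3}\log^5(1/\varepsilon))$. Up to the logarithm, no estimator does better on this class. We also prove that every other exponent $a\ge0$ misses this rate in the worst case by a power of $\varepsilon$, even with the best deterministic weight for each image. The upper bound rests on a positivity property of the $H^{-1/4}$ norm under a flow which compresses the error towards the edges.

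**Keywords:** image restoration, total-variation, Hilbert space, negative Sobolev norm, white noise, minimax rate, edges

## 1. Introduction

We consider an image $s$ degraded by Gaussian white noise $W$ of level $\varepsilon$:

$$f=s+\varepsilon W. \tag{1}$$

The TV-Hilbert model of Aujol and Gilboa [1] restores $s$ by minimizing

$$\int|Du|+\frac\lambda2\|f-u\|_{\mathcal H}^2. \tag{2}$$

Two things must be chosen: the weight $\lambda$ and the Hilbert space $\mathcal H$.

Rudin, Osher and Fatemi (ROF) [18] used $\mathcal H=L^2$, which corresponds to the likelihood of (1). Meyer [14] argued that weaker norms are better suited to oscillations. This led to the $H^{-1}$ model of Osher, Sole and Vese (OSV) [16] and to the $H^{-a}$ models of Lieu and Vese [13]; see [20] for more recent experiments. Aujol and Gilboa gave an algorithm and rules for $\lambda$ for a general $\mathcal H$. They pointed to the good behavior of OSV on piecewise constant images, and left the search for other denoising norms to future work. Behind this line of research lie two questions. Can a weaker norm provably denoise better than $L^2$? If so, which one should be used?

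We answer both in the Sobolev scale $H^{-a}$, $a\ge0$, for periodic piecewise constant images with separated $C^2$ edges of bounded curvature. The error is always measured in $L^2$, as in the usual SNR.

- With $\mathcal H=H^{-1/4}$ and $1/\lambda=\varepsilon^{2/3}\log(1/\varepsilon)$, the mean square error is at most $C\varepsilon^{4/3}\log^5(1/\varepsilon)$ (Theorem 1). This is the minimax rate, up to the logarithm.
- For every $a\neq1/4$, including ROF and OSV, the worst-case error for small $\varepsilon$ is at least $\varepsilon^{4/3-\delta}$, with $\delta=\delta(a)>0$ (Theorem 2). Here $\lambda$ may depend on $s$ and $\varepsilon$, but not on the realization of the noise.

The benchmark $\varepsilon^{4/3}$ is classical [12]. It is nearly attained by wedgelets [9] and curvelets [4], which use elongated elements at many orientations. Theorem 1 shows that a single isotropic convex minimization, with no dictionary, is enough.

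Earlier statistical results for total variation give the rate $\varepsilon$, up to logarithms, on classes of bounded variation. This is proved by Hütter and Rigollet [10] on grids, and by del Álamo, Li and Munk [8] for frame-constrained estimators. The latter authors note that the statistical performance of Meyer-type models, OSV among them, had not been analyzed. Faster rates are known for grid TV on axis-parallel rectangles (Chatterjee and Goswami [6], Zhang [19]), but they do not extend to a diagonal edge [6]. Bounds in Bregman distance are given in [3] and, for white noise, in [2]. The convergence of level lines is studied in [5]. We know of no earlier result giving the minimax rate on curved edges for (2), or singling out a Sobolev exponent.

The usual comparison of the energies of $u$ and $s$ controls the error in $\mathcal H$, which is too weak to give the $L^2$ rate. We also compare $u$ with a copy of itself compressed towards the true edges, at a speed $\operatorname{dist}^{1/2}$. The divergence of this velocity behaves like $\operatorname{dist}^{-1/2}$. So does the potential $(-\Delta)^{-1/4}$ of the length measure on the edges, and this coincidence gives the variation of the fidelity a sign. The argument is in the spirit of Morawetz's multiplier method [15]. Upper bounds for such variations of Riesz energies are studied in [17]; here we need a lower bound. The proof of Theorem 2 balances a random gain against a cost in length, following the idea of Imry and Ma [11].

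Section 2 fixes the notations. Section 3 contains the deterministic inequalities, and Section 4 applies them to the $H^{-1/4}$ model. The other exponents are treated in Section 5. Section 6 discusses the scope of the results.

## 2. Notations

### 2.1. Hilbert Norms and Data

Functions are defined on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\bar g$ for the mean of $g$. The operator $K=(-\Delta)^{-a}$ multiplies the $k$-th Fourier coefficient by $(2\pi|k|)^{-2a}$ and annihilates constants. We set $\|g\|_{\mathcal H}^2=\langle g,Kg\rangle$.

To make the data a function, we apply the projection $\Pi$ onto the frequencies $|k|\le\varepsilon^{-4}$. We put $\xi=\varepsilon K\Pi W$. A bounded function $g$ of bounded variation satisfies $\|g(\cdot+h)-g\|^2\lesssim|h|$, hence

$$\|g-\Pi g\|\lesssim\varepsilon^2. \tag{3}$$

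Throughout, $\varepsilon$ is small. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $a$ and on the number $r$ of Definition 1.

### 2.2. Total Variation Regularization

Let $J(g)=\int|Dg|$ be the isotropic total variation, and $P(E)=J(\chi_E)$ the perimeter. With $\tau=1/\lambda$, the restored image $u=u_{a,\lambda}$ is the unique minimizer with mean $\bar f$ of

$$\tau J(u)+\tfrac12\|\Pi f-u\|_{\mathcal H}^2. \tag{4}$$

We use the following standard facts (see [1, 5]). The function $p=K(\Pi f-u)/\tau$ belongs to $\partial J(u)$. Thus $p=-\operatorname{div}z$ for some field with $|z|\le1$, and by the coarea formula

$$\langle p,g\rangle\le J(g)\ \text{ for all }g\in BV,\qquad \langle p,\chi_E\rangle=P(E)\ \text{ for }E=\{u>1/2\}. \tag{5}$$

The residual $\Pi f-u$ is the $\mathcal H$-projection of $\Pi f$ onto a convex set. It is therefore a 1-Lipschitz function of $\Pi f$ for $\|\cdot\|_{\mathcal H}$.

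### 2.3. The Class of Images

**Definition 1.** Fix $0<r\le1/10$. An image $s:\mathbb T^2\to[0,1]$ belongs to $\mathcal C_r$ if it is constant on each component of $\mathbb T^2\setminus\Gamma$, where $\Gamma$ is a nonempty finite union of disjoint simple closed $C^2$ curves whose normal map is a diffeomorphism from $\Gamma\times(-r,r)$ onto its image.

The curvature and the total length of $\Gamma$ are then at most $1/r$.

For a periodic function $G$ of one variable, let $s_G$ be the indicator of the strip $\{G(x)<y<G(x)+1/2\}$. It belongs to $\mathcal C_r$ when $G$ is small and $|G''|\le1$. We recall the classical lower bound [12].

**Proposition 1.** *Every estimator $\hat s$ based on (1) satisfies $\sup_{s\in\mathcal C_r}\mathbb E\|\hat s-s\|^2\gtrsim\varepsilon^{4/3}$.*

**Proof:** Take $1/\ell$ disjoint bumps of width $\ell\asymp\varepsilon^{2/3}$ and height $c\ell^2$, and let $G$ range over the sums of their subfamilies. The images $s_G$ form a hypercube with orthogonal sides of squared length $\asymp\varepsilon^2$. Assouad's lemma gives the bound $c\varepsilon^2/\ell$. □

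## 3. A Transport Inequality

In Sections 3 and 4 we fix $s\in\mathcal C_r$ and take

$$a=1/4,\qquad L=\log(1/\varepsilon),\qquad\tau=\varepsilon^{2/3}L.$$

On the tube $\mathcal T=\{\operatorname{dist}(\cdot,\Gamma)<r/2\}$, let $d$ be the signed distance to $\Gamma$, oriented so that $s$ does not decrease with $d$. It is $C^2$ with bounded Hessian. We set

$$T=\nabla^\perp d,\qquad\rho=\operatorname{dist}(\cdot,\Gamma)+\tau^2.$$

Let $\zeta$ be a smooth even cutoff with values in $[0,1]$, equal to 1 on $[-r/8,r/8]$ and supported in $[-r/4,r/4]$.

### 3.1. A Calibration

**Lemma 1.** *There is a $C^1$ field $z$ with $|z|\le1$, $|Dz|\lesssim1$ and $z=\nabla d$ on $\Gamma$, such that $p_*=-\operatorname{div}z$ satisfies $|\langle p_*,g\rangle|\lesssim\|g\|_{\mathcal H}$ for all $g\in L^2$.*

**Proof:** Let $z_0=\zeta(d)\nabla d$, and let $m$ be a smooth probability density on the unit disc. On $\mathcal T$ put
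$$z(x)=\int z_0\big(x-d(x)y/4\big)\,m(y)\,dy.$$
This field vanishes for $|d|\ge r/3$, and we extend it by zero. The first three properties are clear.

The derivative $Dz$ consists of averages of $Dz_0$ at scale $|d|$, multiplied by $C^1$ coefficients. Differentiating the averaging kernel gives $|\nabla p_*|\lesssim1/|d|$ off $\Gamma$. As $p_*$ is bounded, $\|p_*(\cdot+h)-p_*\|^2\lesssim|h|$. Hence $p_*$, which has zero mean, is bounded in $H^{1/4}$. □

The associated Bregman distance is

$$\mathcal B(g)=\int\big(|Dg|-z\cdot Dg\big)=J(g)-\langle p_*,g\rangle.$$

It is the mass of a nonnegative measure, and $\mathcal B(s)=0$.

### 3.2. The Flow

Let $m_\tau$ be a smooth even probability density on $[-\tau^2,\tau^2]$, obtained by rescaling a fixed one. Define

$$\varphi=\zeta\cdot\big(m_\tau*\operatorname{sgn}(\cdot)|\cdot|^{1/2}\big),\qquad X=\varphi(d)\nabla d.$$

The field $X$ is $C^1$ and vanishes on $\Gamma$. Moreover

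$$|X|\lesssim\rho^{1/2},\qquad DX=\varphi'(d)\,\nabla d\otimes\nabla d+O(\rho^{1/2}), \tag{6}$$

where $\varphi'(d)\asymp\rho^{-1/2}$ for $|d|\le r/8$, and $\varphi'$ is bounded elsewhere.

Let $\Phi_\theta$ be the flow of $X$, and write $g_\theta=g\circ\Phi_\theta$. Note that $s_\theta=s$. We use two seminorms:

$$A(g)=\int\rho^{1/2}|Dg|,\qquad V(g)=\int_{\mathcal T}|T\cdot Dg|.$$

**Lemma 2.** *For $g\in BV$ and $0\le\theta\le\tau$, we have $\|g_\theta\|\asymp\|g\|$, $V(g_\theta)\asymp V(g)$, and*

$$\|g_\theta-g\|_1\lesssim\theta A(g),\qquad J(g_\theta)\le J(g)-c\,\theta V(g)+C\theta A(g).$$

**Proof:** Since $|DX|\lesssim1/\tau$, the maps $\Phi_\theta$ are uniformly bi-Lipschitz. They fix $\Gamma$ and send level curves of $d$ to level curves of $d$. So they change $\|g\|$, $V(g)$ and $A(g)$ by bounded factors. The $L^1$ bound follows from $\partial_\theta g_\theta=X\cdot Dg_\theta$.

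With $\nu=Dg_\theta/|Dg_\theta|$, the first variation formula reads

$$\frac{d}{d\theta}J(g_\theta)=-\int\nu^\perp\cdot DX\,\nu^\perp\,|Dg_\theta|.$$

The integrand vanishes outside $\mathcal T$. By (6), on $\mathcal T$ it is at least
$$c\rho^{-1/2}(\nu\cdot T)^2-C\rho^{1/2}\ \ge\ c|\nu\cdot T|-C'\rho^{1/2}.$$
It remains to integrate in $\theta$. □

### 3.3. The Fidelity Along the Flow

Write $\delta_hU(x)=U(x+h)-U(x)$. On periodic functions, $\Lambda=(-\Delta)^{1/4}$ is given by

$$\Lambda U=-\int_{\mathbb R^2}\delta_hU\,k(h)\,dh,\qquad k(h)=c_*|h|^{-5/2}.$$

For $e\in L^2$ put $U=Ke$, so that $\Lambda U=e-\bar e$. The measure $d\mu=(\delta_hU(x))^2k(h)\,dx\,dh$ on $\mathbb T^2\times\mathbb R^2$ has mass $2\|e\|_{\mathcal H}^2$. We use the pointwise identity of [7]:

$$\Lambda(U^2)=2U\Lambda U-\int(\delta_hU)^2k(h)\,dh. \tag{7}$$

It gives $\|\Lambda(U^2)\|_1\lesssim\|e\|\,\|e\|_{\mathcal H}$. Define

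$$Q(e)=\frac58\int\frac{\delta_hX\cdot h}{|h|^2}\,d\mu+\frac12\big\langle\Lambda(U^2),\operatorname{div}X\big\rangle,$$

$$\mathcal E(e)=\int\omega\,d\mu,\qquad\omega(x,h)=\big(\rho(x)+\min(|h|,1)\big)^{-1/2}.$$

**Proposition 2.** *For every $e\in L^2$ and $\theta\ge0$,*

$$\tfrac12\|e\|_{\mathcal H}^2-\tfrac12\|e_\theta\|_{\mathcal H}^2=\int_0^\theta Q(e_{\theta'})\,d\theta', \tag{8}$$

$$Q(e)\ge c\,\mathcal E(e)-C\|e\|\,\|e\|_{\mathcal H}. \tag{9}$$

**Proof:** All the terms are continuous on $L^2$, so we may assume $e\in C^1$.

*The identity.* The derivative of $-\frac12\|e_\theta\|_{\mathcal H}^2$ at $\theta=0$ is
$$-\langle U,X\cdot\nabla e\rangle=\langle\Lambda U,U\operatorname{div}X\rangle+\langle\Lambda U,X\cdot\nabla U\rangle.$$
By (7), the first term equals $\frac12\langle\Lambda(U^2),\operatorname{div}X\rangle+\frac12\int\operatorname{div}X(x)\,d\mu$. The second equals
$$\frac14\iint\big(X(x)\cdot\nabla_x+\delta_hX\cdot\nabla_h\big)\big[(\delta_hU)^2\big]\,k(h)\,dx\,dh.$$
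We integrate by parts, using $\nabla k=-\frac52k\,h/|h|^2$, and get
$$-\frac14\int\big(\operatorname{div}X(x)+\operatorname{div}X(x+h)\big)d\mu+\frac58\int\frac{\delta_hX\cdot h}{|h|^2}\,d\mu.$$
The measure $\mu$ is invariant under $(x,h)\mapsto(x+h,-h)$. The divergence terms therefore cancel, and the sum is $Q(e)$. The group property of the flow gives (8).

*The second term of $Q$.* The kernel of $K$ is $c|x|^{-3/2}+O(1)$. Consider a point at small distance $t$ from a curve $\{d=b\}$, with $|b|\le\tau^2$. If $l$ is arc length measured from the nearest point of the curve, the squared distance to the point of parameter $l$ is $(t^2+l^2)(1+O(t+|l|))$. The potential of arc length is therefore $c't^{-1/2}+O(1)$. Averaging over $b$ gives

$$\operatorname{div}X=c''K\big(m_\tau(d)\big)+g,\qquad c''>0,\quad\|g\|_\infty\lesssim1.$$

The function $M=m_\tau(d)$ is nonnegative and has bounded mean. Hence
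$$\langle\Lambda(U^2),KM\rangle=\int U^2(M-\bar M)\ge-C\|U\|^2.$$
The contribution of $g$ is bounded by $C\|\Lambda(U^2)\|_1$. So the second term of $Q$ is at least $-C\|e\|\,\|e\|_{\mathcal H}$.

*The first term of $Q$.* We lift to the plane and write $x'=x+h$. Put
$$Y(x,x')=C_0+\frac{(X(x')-X(x))\cdot h}{|h|^2}.$$
By (6), $Y\ge1$ for a suitable constant $C_0$. It suffices to prove $\int\omega\,d\mu\lesssim\int Y\,d\mu$.

Let $r_1$ be a small constant. If $\operatorname{dist}(x,\Gamma)>r_1$ or $|h|>r_1$, then $\omega\lesssim1\le Y$. Otherwise, let $x''$ range over the disc of radius $|h|$ centered at $x+8|h|\nabla d(x)$. The segments $[x,x'']$ and $[x',x'']$ have length comparable to $|h|$, and along them $\nabla d$ makes an angle at most $\pi/3$ with their direction. By (6), both $Y(x,x'')$ and $Y(x',x'')$ are $\gtrsim\omega(x,h)$.

Let $F(x,x')=Y(x,x')(U(x')-U(x))^2k(x'-x)$. Averaging the triangle inequality over $x''$ gives

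$$\omega\,(\delta_hU)^2k(h)\lesssim|h|^{-2}\int\big(F(x,x'')+F(x',x'')\big)\,dx''.$$

Now integrate in $(x,x')$. When the two arguments of $F$ are fixed, the third point ranges over a set of area $\lesssim|h|^2$. The result is therefore $\lesssim\iint F=\int Y\,d\mu$. □

### 3.4. Control of the $L^2$ Norm

**Proposition 3.** *For every $e\in BV$,*
$$\|e-\bar e\|^2\lesssim\mathcal B(s+e)^2+\tau^2+L\,\mathcal E(e).$$

**Proof:** We may assume $\bar e=0$. Let $\mathfrak b$ be the nonnegative measure whose mass is $\mathcal B(s+e)$. Cover the torus by discs $B_i$ with centers $x_i$ and radii $r_i=\gamma\rho(x_i)$, where $\gamma\le1/10$. Since $\rho$ is 1-Lipschitz, we can arrange that the overlap of the discs $2B_i$ is bounded by an absolute constant.

The Poincaré-Sobolev inequality gives
$$\|e\|_{L^2(B_i)}\lesssim|De|(B_i)+|\langle e,\psi_i\rangle|,$$
where $\psi_i$ is an $L^2$-normalized nonnegative bump on $B_i$. Let $\chi_i$ be a standard cutoff, equal to 1 on $B_i$ and supported in $2B_i$. Then
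$$|De|(B_i)\le\mathfrak b(2B_i)+2|Ds|(2B_i)+\int\chi_i\,z\cdot De.$$
Since $z$ is Lipschitz, the last integral is $-\langle e,\tilde\psi_i\rangle+O(r_i\|e\|_{L^2(2B_i)})$, with $\tilde\psi_i=z(x_i)\cdot\nabla\chi_i$.

We square and sum over $i$. The $O$-terms give $C\gamma^2\|e\|^2$, which is absorbed by fixing $\gamma$ small. The terms $\mathfrak b(2B_i)^2$ give $C\mathcal B(s+e)^2$. If $2B_i$ meets $\Gamma$, then $r_i\lesssim\tau^2$, so $\sum_i|Ds|(2B_i)^2\lesssim\tau^2$.

Finally, let $\psi$ be $\psi_i$ or $\tilde\psi_i$. It is supported in $2B_i$, and $|\delta_h\psi|\lesssim r_i^{-1}\min(1,|h|/r_i)$. We have $\langle e,\psi\rangle=\frac12\iint\delta_hU\,\delta_h\psi\,k$. By symmetry and the Cauchy-Schwarz inequality,

$$|\langle e,\psi\rangle|^2\lesssim\Big(\int_{x\in2B_i}\omega\,d\mu\Big)\int_{\mathbb R^2}\min\Big(1,\frac{|h|}{r_i}\Big)^2\frac{(r_i+\min(|h|,1))^{1/2}}{|h|^{5/2}}\,dh.$$

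The last integral is $\lesssim\log(1/r_i)\lesssim L$. Summing over $i$ gives $CL\,\mathcal E(e)$. □

## 4. The $H^{-1/4}$ Model

### 4.1. The Noise Along Curves

**Lemma 3.** *With probability at least $1-\varepsilon^{40}$, every $g\in BV$ satisfies*
$$|\langle\xi,g\rangle|\lesssim L^{-1/2}\big(\tau^2J(g)+\tau\|g\|_1\big),$$
*and $J(g)$ can be replaced by $V(g)$ when $g$ has compact support in $\mathcal T$.*

**Proof:** Let $I$ be an arc of length at most $\tau$, lying on a horizontal line or on a level curve of $d$. Let $\mu_I$ be its length measure. Its mollification at scale $1/R$ has $L^1$ norm $\lesssim\tau$ and $L^\infty$ norm $\lesssim R$. Hence $\sum_{|k|\le R}|\hat\mu_I(k)|^2\lesssim\tau R$. Summing over dyadic $R$,
$$\operatorname{Var}\int_I\xi\ \lesssim\ \varepsilon^2\sum_{0<|k|\le\varepsilon^{-4}}\frac{|\hat\mu_I(k)|^2}{|k|}\ \lesssim\ \varepsilon^2\tau L.$$
The arcs form finitely many three-parameter families. Outside an event of probability $\varepsilon^{41}$, the norm $\|\xi\|_{C^1}$ is bounded by a fixed power of $1/\varepsilon$. A union bound over a net of polynomial size then gives, with the stated probability,
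$$\sup_I\Big|\int_I\xi\Big|\lesssim\varepsilon L\sqrt\tau=L^{-1/2}\tau^2.$$

Cut each line or level curve into arcs of length between $\tau/2$ and $\tau$. For smooth $g$, integration by parts on such an arc gives
$$\Big|\int_I\xi g\Big|\lesssim L^{-1/2}\tau^2\int_I\big(|g'|+|g|/\tau\big),$$
where $g'$ is the derivative along $I$. We sum over the arcs and integrate over the lines, or over the level curves. The case $g\in BV$ follows by mollification. □

### 4.2. The Error Bound

**Theorem 1.** *Let $a=1/4$ and $1/\lambda=\varepsilon^{2/3}\log(1/\varepsilon)$. There are constants $C$ and $\varepsilon_0>0$, depending only on $r$, such that for $\varepsilon<\varepsilon_0$,*

$$\sup_{s\in\mathcal C_r}\mathbb E\|u_{1/4,\lambda}-s\|^2\le C\,\varepsilon^{4/3}\log^5(1/\varepsilon).$$

**Proof:** The mean of $u-s$ contributes $\varepsilon^2$ to the error. We subtract it from $u$, so that $e=u-s$ has zero mean, and we put $R=\|e\|$. The function $e$ minimizes over $BV$ the functional
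$$\tau J(s+e)+\tfrac12\|e\|_{\mathcal H}^2-\langle n,e\rangle,\qquad n=\xi+K(\Pi s-s).$$
By (3), $\|n-\xi\|\lesssim\varepsilon^2\le\tau^3$. We first work on the event of Lemma 3.

*Comparison with $0$.* Minimality gives
$$\tfrac12\|e\|_{\mathcal H}^2+\tau\mathcal B(u)\le\langle n,e\rangle-\tau\langle p_*,e\rangle.$$
We also have $J(e)\lesssim1+\mathcal B(u)+\|e\|_{\mathcal H}$. Lemmas 1 and 3 and Young's inequality yield

$$\|e\|_{\mathcal H}^2+\tau\mathcal B(u)\lesssim\tau^2+L^{-1/2}\tau R. \tag{10}$$

Next, $\|\operatorname{div}(\rho^{1/2}z)\|\lesssim\|\rho^{-1/2}\|\lesssim L^{1/2}$. Therefore

$$A(u)\le C\mathcal B(u)+\int\rho^{1/2}z\cdot Ds+\int\rho^{1/2}z\cdot De\ \lesssim\ \tau+L^{1/2}R. \tag{11}$$

*Comparison with $e_\tau$.* We have $s+e_\theta=u_\theta$, and $e-e_\tau=u-u_\tau$ has compact support in $\mathcal T$. By (8), minimality, and Lemmas 2 and 3,

$$\begin{aligned}\int_0^\tau Q(e_\theta)\,d\theta&\le\tau\big(J(u_\tau)-J(u)\big)+\langle n,e-e_\tau\rangle\\&\le\tau^2\big(-cV(u)+CA(u)\big)+CL^{-1/2}\tau^2\big(V(u)+A(u)\big)+C\tau^3R.\end{aligned}$$

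For large $L$ the coefficient of $V(u)$ is negative. By (11), there is thus a $\theta\in[0,\tau]$ with
$$Q(e_\theta)\lesssim\tau^2+L^{1/2}\tau R.$$

For this $\theta$, Lemma 2, (10) and (11) give
$$\mathcal B(u_\theta)\le\mathcal B(u)+C\tau A(u)\lesssim\tau+L^{-1/2}R.$$
By (9), $Q(e_{\theta'})\ge-CR^2$ for all $\theta'\le\tau$. Hence (8) and (10) give
$$\|e_\theta\|_{\mathcal H}\lesssim\tau+L^{-1/4}(\tau R)^{1/2}+\tau^{1/2}R.$$

*Conclusion.* Since $\bar e=0$, we have $R\le\|e-\bar e_\theta\|\lesssim\|e_\theta-\bar e_\theta\|$. We apply Proposition 3 and (9) to $e_\theta$:

$$\begin{aligned}R^2&\lesssim\mathcal B(u_\theta)^2+\tau^2+L\big(Q(e_\theta)+CR\,\|e_\theta\|_{\mathcal H}\big)\\&\lesssim L\tau^2+\big(L^{-1}+L\tau^{1/2}\big)R^2+L^{3/2}\tau R+L^{3/4}\tau^{1/2}R^{3/2}.\end{aligned}$$

The coefficient of $R^2$ on the right tends to zero. Young's inequality gives $R^2\lesssim L^3\tau^2=\varepsilon^{4/3}L^5$.

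It remains to treat the exceptional event. Comparing $u$ with a constant in (4) gives $J(u)\lesssim\|\Pi f\|^2/\tau$, so $\mathbb ER^4\lesssim\varepsilon^{-28}$. By the Cauchy-Schwarz inequality, this event contributes $O(\varepsilon^6)$. □

## 5. Lower Bounds for the Other Exponents

**Theorem 2.** *Let $a\ge0$, $a\neq1/4$. There is $\delta>0$ such that, for all small $\varepsilon$,*
$$\sup_{s\in\mathcal C_r}\ \inf_{\lambda>0}\ \mathbb E\|u_{a,\lambda}-s\|^2\ge\varepsilon^{4/3-\delta}.$$

The proof occupies this section. We show that a large $\tau$ destroys the contrast or flattens a wavy edge, while a small $\tau$ lets the noise bend the edge.

### 5.1. Definitions

Points are now written $(x,y)$, and $\sigma=\varepsilon^{2/3}$. Suppose that the theorem fails. Then, along a sequence $\varepsilon\to0$, its left side is $o(w)$ for some $w=\sigma^{2-o(1)}\ge\sigma^2$.

Along this sequence, $A\preceq B$ means $A\le\sigma^{-o(1)}B$, with a deterministic $o(1)$. We write $A\ll B$ if $A\preceq\sigma^\kappa B$ for some fixed $\kappa>0$. Random inequalities hold with probability tending to 1, unless stated otherwise.

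The test image is a strip $s_H$. If $a=0$ we take $H=0$. If $a>0$ we take
$$H(x)=b_0\sin2\pi jx,\qquad b_0=(2\pi j)^{-2},$$
with the integer $j$ chosen so that $b_0/w\to\infty$ and $b_0\preceq\sigma^2$.

Choose $\tau$ such that the mean square error at $s_H$ is $o(w)$. After extracting a subsequence, $\log\tau/\log\sigma$ has a limit $t\in[-\infty,\infty]$. With $q=u-\Pi s_H$ and $E=\{u>1/2\}$,

$$\tau p=\xi-Kq,\qquad\|q\|\preceq\sigma,\qquad\|\chi_E-s_H\|_1\le4w. \tag{12}$$

By (5), $E$ minimizes $P(F)-\langle p,\chi_F\rangle$ among all sets $F$.

Let $\nu=D\chi_E/|D\chi_E|$ and $z_0=(0,\cos2\pi y)$, and put
$$B=P(E)-\int z_0\cdot D\chi_E=\int(1-\nu\cdot z_0)\,|D\chi_E|.$$
We have $|\int z_0\cdot D\chi_E-2|\preceq\sigma^2$, and

$$\int|\nu-z_0|^2\,|D\chi_E|\le2B. \tag{13}$$

Finally, set $\beta=2a-\frac12$, $\alpha=\min(2a,\frac12)$ and $\beta'=\min(\max(\beta,0),\frac12)$.

### 5.2. Estimates at Each Scale

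For dyadic $h\le1$, let $g_h$ be the smooth Littlewood-Paley piece of $g$ at frequency $1/h$, normalized so that $\langle p,g\rangle=\sum_h\langle p_h,g_h\rangle$. Recall that $\|g_h\|_1\lesssim\min(\|g\|_1,hJ(g))$. From (5),

$$|\langle p_h,g_h\rangle|\lesssim\|g_h\|_1/h. \tag{14}$$

The integral of $\xi_h$ over a horizontal segment of length at most $\ell$ has variance $\lesssim\varepsilon^2h^{2\beta}\ell$. Only $O(\log(1/\varepsilon))$ of the $\xi_h$ are nonzero. The proof of Lemma 3 therefore gives, simultaneously for all $g$, $h$ and $\ell\in[h,1]$,

$$|\langle\xi_h,g_h\rangle|\preceq\sigma^{3/2}h^\beta\big(\ell^{1/2}\|\partial_xg_h\|_1+\ell^{-1/2}\|g_h\|_1\big). \tag{15}$$

Taking $\ell=h$, and using (12), we obtain

$$|\langle\xi_h,g_h\rangle|\preceq\sigma^{3/2}h^{2a-1}\|g_h\|_1,\qquad|\langle Kq_h,g_h\rangle|\preceq\sigma h^{2a}\|g_h\|. \tag{16}$$

In particular,

$$\tau|\langle p,g\rangle|\preceq\varepsilon J(g)+\sigma\|g\|. \tag{17}$$

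**Definition 2.** Let $\Theta\ge\sigma$. A function $g$ is *$\Theta$-small* if $\|g\|_\infty+J(g)\lesssim1$, $\|g\|_1\preceq\sigma^2$ and $\int|\partial_xg|\preceq\Theta$. It is *$\Theta$-thin* if, in addition, its integrals over vertical segments are $\preceq\sigma\Theta$ in absolute value.

A $\Theta$-thin function satisfies $\|g_h\|_\infty\preceq\sigma\Theta/h$, by integration by parts in $y$. We use $\|g_h\|^2\le\|g_h\|_1\|g_h\|_\infty$ in (16), and take $\ell\asymp\max(h,\|g_h\|_1/\Theta)$ in (15). This gives

$$\tau|\langle p_h,g_h\rangle|\preceq\sigma^{3/2}\Theta^{1/2}h^\beta\|g_h\|_1^{1/2}. \tag{18}$$

For $a>0$, the bound $\|g_h\|_1\lesssim h$ lets us discard the scales below a large power of $\sigma$. A sum over $h$ thus costs only a logarithm. Since $\|g_h\|_1\preceq\min(h,\sigma^2)$, we get

$$\tau|\langle p,g\rangle|\preceq\sigma^{3/2+2\alpha}\,\Theta^{1/2}\qquad(a>0,\ g\ \Theta\text{-thin}). \tag{19}$$

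**Lemma 4.** *We have $1\le t\le\frac32+a$.*

**Proof:** By (5) and (17), $\tau P(E)\preceq\varepsilon P(E)+\sigma$. Since $P(E)\ge1$, we get $t\ge1$.

Next let $g$ be the projection of $W$ onto $k_0\le|k|\le2k_0$, with $k_0=\sigma^{-1/2-\kappa}$ and $\kappa>0$ small. Then $\|g\|\asymp k_0$, $J(g)\lesssim k_0^2$, and
$$\langle\xi,g\rangle\gtrsim\varepsilon k_0^{2-2a}\gg\sigma k_0^{1-2a}\succeq|\langle Kq,g\rangle|.$$
By (5), $\tau\gtrsim\varepsilon k_0^{-2a}$. Letting $\kappa\to0$ gives the upper bound. □

### 5.3. Geometry of the Restored Edge for $a>0$

We introduce the reference slope

$$\vartheta=\begin{cases}(\sigma^{3/2+4a}/\tau)^{2/3},&0<a<1/4,\\ \max(\sigma,\ \sigma^{2+\beta}/\tau),&a>1/4.\end{cases}$$

By Lemma 4, $\sigma\ll\vartheta\preceq\sigma^{2a}$ in the first case, and $\sigma\le\vartheta\preceq\sigma^{\min(a,1)}$ in the second. We put $\Theta=\vartheta\sigma^{-\beta'}$ and $h_1=\sigma^{1-\kappa}$, where $\kappa>0$ is small and depends only on $a$.

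**Lemma 5.** *We have $B\ll\vartheta$, $P(E)\le3$ and $\int|\partial_x\chi_E|\preceq\Theta$.*

**Proof:** Let $g=\chi_E-s_0$. Minimality of $E$ gives $B\preceq\sigma^2+|\langle p,g\rangle|$. We use (14) for $h>h_1$. For $h\le h_1$ we use (16), with $\|g_h\|\preceq\sigma$ and $\|g_h\|_1\preceq(1+B)h^{1-\alpha}\sigma^{2\alpha}$. Thus
$$B\preceq\sigma^{1+\kappa}+(1+B)\,\tau^{-1}\sigma^{3/2+2a+\alpha-2a\kappa}\le\sigma^{1+\kappa}+(1+B)\,\vartheta^{3/2}\sigma^{-2a\kappa}.$$
Since $\sigma\le\vartheta\ll1$, the first two claims follow.

Put $S=\sigma+\int|\partial_x\chi_E|$. If $a\ge1/2$, then (13) gives $S\lesssim\vartheta^{1/2}\le\Theta$.

If $a<1/2$, we compress $E$ towards the lines $y\in\frac12\mathbb Z$. Let
$$\omega(y)=1+\sigma^{-2}\operatorname{dist}(y,\tfrac12\mathbb Z),\qquad\phi(y)=\int_0^y(1/\omega-c_0),$$
where $c_0\preceq\sigma^2$ is the mean of $1/\omega$. The map $\Psi(x,y)=(x,y+\phi(y))$ is uniformly bi-Lipschitz and fixes these lines. So $s_0\circ\Psi=s_0$ and $\omega\circ\Psi\asymp\omega$. A change of variables, with $\phi'$ evaluated at the preimage, gives
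$$J(\chi_E\circ\Psi)=\int\Big(\frac{\nu_x^2}{(1+\phi')^2}+\nu_y^2\Big)^{1/2}|D\chi_E|\le P(E)-c\int\frac{\nu_x^2}{\omega}|D\chi_E|+Cc_0.$$
Since $\|\phi'\|_1\preceq\sigma^2$, the function $\chi_E\circ\Psi-\chi_E$ is $S$-thin. Minimality and (19) yield
$$\int\frac{\nu_x^2}{\omega}|D\chi_E|\preceq\sigma^2+\tau^{-1}\sigma^{3/2+2\alpha}S^{1/2}.$$

Let $\tilde\omega=\min(\omega,1/B)$. Its Lipschitz constant is at most $\sigma^{-2}$, so
$$\int\tilde\omega\,|D\chi_E|\le1+\int\tilde\omega z_0\cdot D\chi_E\le3+C\sigma^{-2}\|\chi_E-s_0\|_1\preceq1.$$
We apply the Cauchy-Schwarz inequality with the weight $\tilde\omega$, and use $1/\tilde\omega\le1/\omega+B$ and (13):
$$S^2\preceq\sigma^2+B^2+\tau^{-1}\sigma^{3/2+2\alpha}S^{1/2}.$$
Hence $S\preceq\vartheta+(\sigma^{3/2+2\alpha}/\tau)^{2/3}$. The last term equals $\vartheta$ if $a<1/4$. If $1/4<a<1/2$, it is at most $(\vartheta\sigma^{1/2-\beta})^{2/3}\le\Theta$. □

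Call a smooth periodic function $G$ *admissible* if $\|G\|_\infty\preceq\sigma\vartheta$ and $\|G'\|_\infty\preceq\vartheta$. We write $g^G(x,y)=g(x,y-G(x))$.

Call a quantity *negligible* if its absolute value is $\preceq\vartheta^2$ when $a<1/4$, and $\preceq\sigma^{\kappa_0}\vartheta^2$ when $a>1/4$. Here $\kappa_0>0$ depends only on $a$.

**Lemma 6.** *Let $G$ be admissible. If $g$ is $\Theta$-small, then $\langle p,g^G-g\rangle$ is negligible. Moreover, up to a negligible term,*

$$\langle p,s_{H+G}-s_H\rangle\le-\frac1\pi\int_0^1G''\sin(2\pi H)\,dx+4w\|G''\|_\infty+\frac32\|G'\|_\infty^2. \tag{20}$$

**Proof:** The function $v=g^G-g$ is $\Theta$-thin. For $a<1/4$, the first claim is (19).

Let $a>1/4$. Moving the shear onto a test function shows that $\|v_h\|_1\preceq\sigma^2\min(1,\sigma\vartheta/h)$. By (14), the scales $h>h_1$ contribute $\preceq\sigma^{1+2\kappa}\vartheta\le\sigma^{2\kappa}\vartheta^2$. For $h\le h_1$, we insert $\|v_h\|_1^{1/2}\preceq\sigma(\sigma\vartheta/h)^{\beta'}$ in (18). These scales contribute
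$$\preceq\tau^{-1}\sigma^{5/2}\Theta^{1/2}(\sigma\vartheta)^{\beta'}h_1^{\beta-\beta'}\le\vartheta^{3/2+\beta'}\sigma^{1/2-\beta'/2-\kappa\beta}\le\vartheta^2\sigma^{\beta'/2-\kappa\beta}.$$
This proves the first claim.

We now compare $E$ with its sheared copy:
$$J(\chi_E^G)=\int\big(1-2G'\nu_x\nu_y+G'^2\nu_y^2\big)^{1/2}|D\chi_E|\le P(E)-\int G'\nu_x\nu_y|D\chi_E|+\tfrac32\|G'\|_\infty^2.$$
By (13), replacing $\nu_y$ by $\cos2\pi y$ costs at most $\|G'\|_\infty B$, which is negligible. After an integration by parts in $x$, the middle term becomes $\int G''\cos(2\pi y)\chi_E$. Replacing $\chi_E$ by $s_H$ costs $4w\|G''\|_\infty$ and gives the integral in (20).

Finally, $\langle p,\chi_E^G-\chi_E\rangle\le J(\chi_E^G)-P(E)$ by minimality. The first claim, applied to $g=\chi_E-s_H$, replaces the left side by $\langle p,s_{H+G}-s_H\rangle$. □

We also need the size of a wavy edge in negative norms.

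**Lemma 7.** *Let $0<\gamma\le2$ and $\sigma^2\le b\le\ell\le1$. Suppose that $|G|\le b$ and $G=\ell^2G_2''$, with $G_2$ periodic and $|G_2|\lesssim b$. Then*
$$\|(-\Delta)^{-\gamma/2}(s_G-s_0)\|\preceq b^{\gamma+1/2}+b\,\ell^{\gamma-1/2}+b^2.$$

**Proof:** The Fourier coefficient of $s_G-s_0$ at $(k_x,k_y)$ vanishes for even $k_y$. For odd $k_y$, it is $-2$ times the $k_x$-th coefficient of

$$\int_0^{G(x)}e^{-2\pi ik_yy}\,dy=G(x)+O\big(|k_y|\,G(x)^2\big). \tag{21}$$

This function is also $O(\min(b,1/|k_y|))$. By Parseval's identity in $x$, the range $|k_y|\ge1/\ell$ contributes $\preceq b^{2\gamma+1}+b^2\ell^{2\gamma-1}$ to the squared norm.

For $|k_y|<1/\ell$ we use (21) and the bound $\sum_{k_x\ne0}|k_x|^{-2\gamma}|\hat G(k_x)|^2\lesssim\ell^{2\gamma}b^2$. This range contributes $\preceq b^2\ell^{2\gamma-1}+b^4(1+\ell^{2\gamma-3})$. □

### 5.4. The Case $a>1/4$, $t\le1+\beta$

Here $\vartheta\preceq\sigma$, so negligible terms are $\ll\sigma^2\le b_0$. Take $G=-H/3$ in (20). Its right side is $-b_0/3+b_0/6+o(b_0)$. Hence

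$$\langle p,g_+\rangle\le-b_0/7,\qquad g_+=s_{2H/3}-s_H. \tag{22}$$

Suppose first that $a\le1$. The image $s_{-H}$ is a translate of $s_H$, so it has the same mean square error. Let $p^-$ be the subgradient obtained from $s_{-H}$ with the same noise. Then also $\langle p^-,g_-\rangle\le-b_0/7$, where $g_-=s_{-2H/3}-s_{-H}$. Adding the two inequalities,
$$\langle p,g_++g_-\rangle+\langle p^--p,g_-\rangle\le-2b_0/7.$$
Since $g_-=-(g_+)^{G}$ with $G=-5H/3$, the first term is negligible by Lemma 6. For the second, we use the Lipschitz property of the residual and Lemma 7 with $\gamma=a$:
$$|\langle p^--p,g_-\rangle|\le\tau^{-1}\|s_H-s_{-H}\|_{\mathcal H}\|g_-\|_{\mathcal H}\preceq\frac{\sigma^{2+4a}+\sigma^{3+2a}}{\sigma^{2a+1/2}}\ll\sigma^2.$$
This is a contradiction.

Suppose now that $a>1$. Lemma 4 gives $t<1+\beta$. The function $g_+$ is $\sigma$-thin, so by (18) the scales $h\le h_1$ contribute $\preceq\tau^{-1}\sigma^3h_1^\beta\ll\sigma^2$ to $\langle p,g_+\rangle$.

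Since $g_+$ is $1/j$-periodic in $x$, the scales $h>h_1$ see only its average in $x$. Near each edge, this average is supported in an interval of length $2b_0$ and has zero integral. So $\|(g_+)_h\|_1\lesssim b_0^2/h$, and by (14) these scales contribute $\lesssim b_0^2/h_1^2\ll\sigma^2$. This contradicts (22).

### 5.5. The Remaining Cases with $a>0$

Either $0<a<1/4$, or $a>1/4$ and $t>1+\beta$. In the second case Lemma 4 forces $a<1$. In both cases $\vartheta\gg\sigma$. For a small $\eta>0$, we choose $b$, $\ell$ and $M$ as follows, with $1/\ell$ an integer:

$$\begin{aligned}a<1/4:&\quad b=\sigma^{2-\eta},&&\ell\asymp b/\vartheta,&&M=b^{2a+1/2};\\ a>1/4:&\quad b=\vartheta\sigma^{1+4\eta},&&\ell\asymp\sigma^{1+\eta},&&M=b\,\ell^\beta.\end{aligned}$$

Then $\sigma^2\ll b\le\ell\ll\sigma$, $b/\ell\lesssim\vartheta$ and $b^2\preceq M$.

Let $\psi$ be the second derivative of a nonzero function in $C_c^\infty(0,1)$, with $|\psi|\le1$. For $0\le i<1/\ell$, put $G_i(x)=b\,\psi(x/\ell-i)$ and $g_i=s_{G_i}-s_0$. Let $G$ be the sum of those $G_i$ for which $\langle\xi,g_i\rangle>0$. It is admissible, and
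$$\langle\xi,s_G-s_0\rangle=\sum_i\max(\langle\xi,g_i\rangle,0).$$

By (21), $|\hat g_i(k)|\gtrsim b\ell$ whenever $k_y$ is odd, $|k_y|\le c/b$, and $\ell k_x$ lies in a fixed compact interval on which $\hat\psi\neq0$. Hence $\|\Pi Kg_i\|^2\gtrsim\ell M^2$. The sum above therefore has mean $\gtrsim\varepsilon M\ell^{-1/2}$, and its second moment is at most a constant times its squared mean. By the Paley-Zygmund inequality, it is $\gtrsim\varepsilon M\ell^{-1/2}$ with probability bounded away from zero.

Lemma 7 with $\gamma=2a$ gives
$$|\langle Kq,s_G-s_0\rangle|\preceq\sigma M\ll\varepsilon M\ell^{-1/2}.$$
Moreover, $s_{H+G}-s_H=(s_G-s_0)+(g^G-g)$ with $g=s_H-s_0$. The bounds (14)–(16) hold for all test functions at once, so Lemma 6 applies to our random $G$. Since $w,b_0\le b$, we obtain with positive probability

$$\tau^{-1}\sigma^{3/2}M\ell^{-1/2}\lesssim(b/\ell)^2+\text{a negligible term}.$$

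If $a<1/4$, the left side is of order $\vartheta^2\sigma^{-2a\eta}$, while the right side is $\preceq\vartheta^2$.

If $a>1/4$, the left side is of order $\vartheta^2\sigma^{(3+2a)\eta}$, while the right side is $\preceq\vartheta^2(\sigma^{6\eta}+\sigma^{\kappa_0})$.

Both are impossible for small $\eta$. This proves Theorem 2 for $a>0$.

### 5.6. The ROF Model

Let $a=0$ and $H=0$. Put $b=\sigma^{7/4}$ and $\ell=\sigma^{9/8}$. Let $s_b$ be the strip shifted by the constant $b$, let $g_0=s_b-s_0$, and let $Z$ be the support of $g_0$. Let $z$ be the field of least $L^2$ norm with $|z|\le1$ and $p=-\operatorname{div}z$. We claim that

$$\tau\int_Z|z_x|\preceq\sigma^3. \tag{23}$$

This is clear if $t\ge5/4$. Otherwise $\varepsilon/\tau\ll1$. Let $\tilde s=b^{-1}\int_0^bs_{b'}\,db'$, whose gradient is $(0,\pm1/b)$ on $Z$ and zero elsewhere. Since $z_x^2\le2(1\mp z_y)$,
$$\frac1{2b}\int_Zz_x^2\le2-\langle p,\tilde s\rangle=2-P(E)+\langle p,\chi_E-\tilde s\rangle.$$
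By (17), the last term is $\preceq(\varepsilon(P(E)+2)+\sigma\sqrt b)/\tau$. As $P(E)\ge2-Cb$, the right side is $\preceq\varepsilon/\tau$. Hence $\tau\int_Z|z_x|\preceq b\sqrt{\varepsilon\tau}\preceq\sigma^3$, because $t\ge1$.

The law of the problem is invariant under translations in $x$. By Markov's inequality, on the column $\Omega=(0,\ell)\times\mathbb T$ we have

$$\int_\Omega q^2+\int_\Omega|\chi_E-s_0|\preceq\ell\sigma^2,\qquad\tau\int_{\Omega\cap Z}|z_x|\preceq\ell\sigma^3. \tag{24}$$

The same argument gives these bounds for the objects $p',q',E',z'$ obtained from the image $s_b$, with $s_b$ in place of $s_0$.

Let $\psi(x)$ be a smooth bump adapted to $(0,\ell)$, with $0\le\psi\le1$. In the unprimed problem only, we replace $W$ by $W+\psi g_0/\|\psi g_0\|$. This shift has norm 1, so by the Cameron-Martin theorem (24) still holds with probability tending to 1. The noise cancels in the difference of the two problems:
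$$\tau(p-p')=\varepsilon\,\frac{\Pi(\psi g_0)}{\|\psi g_0\|}-q+q'.$$
Let $g=\chi_{E'}-\chi_E$. By (24), $\|\psi(g-g_0)\|\preceq\sigma\sqrt\ell\ll\sqrt{b\ell}\asymp\|\psi g_0\|$. Also $\sigma\sqrt\ell\ll\varepsilon$. With (3), this gives

$$\tau\langle p-p',\psi g\rangle\gtrsim\varepsilon\sqrt{b\ell}=\sigma^{47/16}. \tag{25}$$

On the other hand, mollification shows that every set $F$ of finite perimeter satisfies
$$\langle p,\psi\chi_F\rangle\le\int\psi\,|D\chi_F|+\int(\partial_x\psi)\,z_x\,\chi_F.$$
Equality holds for $F=E$, as we see by adding the same inequality for $1-\psi$ and using (5). The same is true for $p'$, $z'$ and $E'$. In $\langle p-p',\psi g\rangle$ the perimeter terms therefore cancel, and (24) gives
$$\tau\langle p-p',\psi g\rangle\le\tau\int|\partial_x\psi|\,(|z_x|+|z'_x|)\,|g|\preceq\sigma^3+\tau\sigma^2\preceq\sigma^3.$$
This contradicts (25), since $47/16<3$. The proof of Theorem 2 is complete. □

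## 6. Discussion and Conclusion

On the class $\mathcal C_r$, the fidelity norm in the TV-Hilbert model changes the rate of convergence. Exactly one exponent $a\ge0$ reaches the minimax exponent $4/3$, namely $a=1/4$. In terms of worst-case $L^2$ error, its advantage in decibels over ROF and OSV grows at least like a multiple of $\log(1/\varepsilon)$. Thus a weaker norm can be better than $L^2$ even for white Gaussian noise, as Meyer's program suggested, although $H^{-1}$ is too weak for these images.

The model needs no new type of algorithm. Its discrete version fits the projection scheme of [1], with $K^{-1}$ the Fourier multiplier $(-\Delta)^{1/4}$. The weight in Theorem 1 requires the noise level and no information on the image.

The results are asymptotic and concern the continuous isotropic total variation. They do not cover corners, junctions, smoothly shaded regions, or the effect of a pixel grid. We have not optimized the logarithm in Theorem 1. Theorem 2 does not give the exact rates for $a\neq1/4$, and does not treat weights chosen from the noisy data. A natural next question is which operator $K$ is best when the image has corners or shading, or when the noise is colored.

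## References

1. J.-F. Aujol and G. Gilboa, "Constrained and SNR-based solutions for TV-Hilbert space image denoising," *J. Math. Imaging Vis.*, Vol. 26, pp. 217–237, 2006.
2. M. Burger, T. Helin, and H. Kekkonen, "Large noise in variational regularization," arXiv:1602.00520, 2016.
3. M. Burger and S. Osher, "Convergence rates of convex variational regularization," *Inverse Problems*, Vol. 20, 2004.
4. E.J. Candès and D.L. Donoho, "New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities," *Comm. Pure Appl. Math.*, Vol. 57, 2004.
5. A. Chambolle, V. Duval, G. Peyré, and C. Poon, "Geometric properties of solutions to the total variation denoising problem," arXiv:1602.00087, 2016.
6. S. Chatterjee and S. Goswami, "New risk bounds for 2D total variation denoising," *IEEE Trans. Inform. Theory*, Vol. 67, 2021.
7. A. Córdoba and D. Córdoba, "A maximum principle applied to quasi-geostrophic equations," *Comm. Math. Phys.*, Vol. 249, 2004.
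8. M. del Álamo, H. Li, and A. Munk, "Frame-constrained total variation regularization for white noise regression," arXiv:1807.02038, 2018.
9. D.L. Donoho, "Wedgelets: nearly minimax estimation of edges," *Ann. Statist.*, Vol. 27, 1999.
10. J.-C. Hütter and P. Rigollet, "Optimal rates for total variation denoising," arXiv:1603.09388, 2016.
11. Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, Vol. 35, 1975.
12. A.P. Korostelev and A.B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer, 1993.
13. L. Lieu and L. Vese, "Image restoration and decomposition via bounded total variation and negative Hilbert-Sobolev spaces," *Appl. Math. Optim.*, Vol. 58, 2008.
14. Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*, AMS, 2001.
15. C.S. Morawetz, "Time decay for the nonlinear Klein-Gordon equation," *Proc. Roy. Soc. A*, Vol. 306, 1968.
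16. S. Osher, A. Sole, and L. Vese, "Image decomposition and restoration using total variation minimization and the $H^{-1}$ norm," *Multiscale Model. Simul.*, Vol. 1, pp. 349–370, 2003.
17. M. Rosenzweig and S. Serfaty, "Sharp commutator estimates of all order for Coulomb and Riesz modulated energies," arXiv:2407.15650, 2024.
18. L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, Vol. 60, pp. 259–268, 1992.
19. T. Zhang, "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising," arXiv:2611.40270, 2026.
20. B. Zhu, J. Hu, Y. Lou, and Y. Yang, "Implicit regularization effects of the Sobolev norms in image processing," arXiv:2109.06255, 2021.
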